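# POLAR: Best-in-Class LLM Routing at the Minimax Rate for Many Non-Adaptive SLAs on Shared Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference provider serves many contracts, each with its own service level agreement (SLA) and its own prices. Existing routers carry what they learn from one contract to another through a satisfaction predictor, and their guarantees depend on its accuracy. We introduce POLAR, which needs no model of satisfaction. We assume that requests are i.i.d., that contracts do not react to the traffic, and that a known fallback exceeds every target by $\rho$. POLAR calls one of $M$ models per request and receives feedback with probability $\varphi$. With high probability, each of its $T$ decisions meets the current target in expectation over the request. Its total cost exceeds that of the best mixture of $N$ given routers, *chosen anew for every contract*, by
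$$\mathcal O\Big(\rho^{-1}\sqrt{MT\log(NT)\log(T)/\varphi}\Big),$$
however many different contracts occur. POLAR runs in polynomial time given a classification oracle. We prove a lower bound that matches up to a constant, including both logarithms, when $N\ge T^2$, $\rho\le1/8$, and $T$ exceeds $M\log N/(\varphi\rho^2)$ by a polynomial factor.

## 1 Introduction

Routing in a model zoo means choosing a cheap model for each request while keeping enough users satisfied. MESS+ [1] formulates this as online cost minimization under an SLA. It learns a satisfaction predictor that involves neither the target nor the prices, and then weighs predicted satisfaction against cost. In principle, one such predictor could serve every customer of a provider. Three difficulties stand in the way.

**Predictors are imperfect.** The average cost gap proved for MESS+ is $\mathcal O(MT^{-1/4}+1/V+MF_{\min})$, where $V$ is a tuning parameter and $F_{\min}$ is the smallest loss of the predictor. The last term does not shrink with more traffic. It is positive when the predictor is misspecified, and also when satisfaction is merely noisy.

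**Contracts are numerous.** One can avoid predictors by learning the best router in a class directly [6]. However, the best router depends on the contract. Learning separately for $k$ equally frequent contracts multiplies the regret bound by $\sqrt k$, which leaves no guarantee when each contract covers only a few requests.

**Feedback is partial.** A user sees one response and rates it only sometimes. Data collected for one contract may say little about the routers that another needs. MESS+ obtains coverage by querying the whole zoo, and pays for those queries.

This leads to the question:

> *Can one learner meet arbitrarily many SLAs at near-optimal cost, from sparse single-model feedback, without a correct predictor?*

**Contributions.** We answer this question for i.i.d. requests, non-adaptive contracts and a known fallback with margin $\rho$. Our algorithm is **POLAR** (**PO**oled **L**ogs for **A**gnostic **R**outing).

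- With high probability, every routing decision meets its own target in expectation over the request (Theorem 1).
- The total gap to the best in-class mixture for each contract is $\mathcal O(\rho^{-1}\sqrt{MT\log(NT)\log(T)/\varphi})$. The bound involves neither a prediction error nor the number of contracts (Theorem 2).
- In the parameter range given in the abstract, this rate is minimax optimal up to a constant (Theorem 3). In particular, the factor $\sqrt{\log T}$ is necessary.

*Table 1: Related guarantees. The benchmarks and compliance notions differ, as discussed below.*

| Approach | Satisfaction model | Contracts | Total gap, as a function of $T$ |
|---|---|---|---|
| MESS+ [1] | its loss enters the bound | one | $T^{3/4}+T/V+F_{\min}T$ |
| Regression reductions [3–5] | must be correct | one | $\tilde{\mathcal O}(\sqrt T)$ |
| Policy-class learning [6] | none | one | $\tilde{\mathcal O}(\sqrt T)$ |
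| SLA-UCB [2] | must be linear | arbitrary, adaptive | $\tilde{\mathcal O}(\sqrt T)$ plus a coverage term |
| **POLAR** | **none** | **arbitrary, non-adaptive** | $\tilde{\mathcal O}(\sqrt T)$ |

**Related Work.** The closest routing result is SLA-UCB [2], which also lets the SLA change with each request. It certifies satisfaction conditionally on the request and allows adaptive contracts, and is stronger than our result in these two respects. It assumes linear outcomes, and its regret includes the number of rounds in which the comparator is uncertified, which can be linear in $T$. Constrained contextual bandits treat a fixed target, either with a correct regression class [3–5] or against a policy class [6]. Cross-learning [7] shares data between objectives for a finite set of arms, without a class of routers acting on a separate random request. To our knowledge, no earlier result gives a $\sqrt T$ rate against a per-contract benchmark over an arbitrary router class.

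We use several known tools. Separating data into levels to preserve independence is due to Auer [8]; see also [9]. Our estimator is a regularized balance heuristic [10, 11]. Counterfactual counts and their harmonic potential come from Xu and Zeevi [12], who assume a correct regression class. Lemma 2 adapts a sparsification argument of Dudík et al. [13]. Mixing with a safe action [14] and virtual queues [1, 16] are standard. Li, Wang and Zhou [15] found an analogous $\sqrt{\log T}$ factor for linear bandits, also by a multi-scale construction.

## 2 POLAR: Pooled Logs for Agnostic Routing

### 2.1 Problem Formulation

Request $t$ has content $x_t\in\mathcal X$ and a hidden satisfaction vector $s_t\in\{0,1\}^M$. A *router* is a map $\pi:\mathcal X\to[M]$. We are given a class $\Pi$ of at most $N$ routers. Functions of a router extend linearly to the set $\Delta(\Pi)$ of mixtures.

**Inference Cost (Objective).** The contract of round $t$ specifies a cost function $E_t:\mathcal X\times[M]\to[0,1]$. Write $C_t(\pi)=\mathbb E[E_t(x,\pi(x))]$.

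**Service-Level Agreement (Constraint).** The contract also specifies a target $\alpha_t\in[0,1]$ for the satisfaction rate $S(\pi)=\mathbb E[s(\pi(x))]$.

**Control Problem.** In round $t$, the learner sees $(\alpha_t,E_t)$, chooses $p_t\in\Delta(\Pi)$ and draws $\pi_t\sim p_t$. It then receives $x_t$ and calls model $\pi_t(x_t)$. With probability $\varphi\in(0,1]$ it observes $y_t=s_t(\pi_t(x_t))$. Define
$$\mathrm{OPT}_t=\min\{C_t(p):p\in\Delta(\Pi),\ S(p)\ge\alpha_t\},\qquad g_t=C_t(p_t)-\mathrm{OPT}_t .$$
We require $S(p_t)\ge\alpha_t$ in every round and want $\sum_tg_t$ to be small.

**Challenges.** The optimal mixture may change in every round, so it must be evaluated from data collected under other contracts. Ordinary importance weighting divides by the selection probability of a single round. That probability may vanish on part of a new router's choices in every past round, even when the past rounds jointly cover the router well. Pooling across rounds repairs this, but the weight of an old observation then depends on later decisions. Those decisions must not depend on that observation.

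### 2.2 Request Satisfaction Estimation

Round 1 uses the fallback router $\pi_0$. Later rounds form epochs $\{n+1,\dots,2n\}$ for $n=1,2,4,\dots$. Within an epoch, $\hat{\mathbb E}$ denotes the average over the earlier requests $x_1,\dots,x_n$, and $\hat C_t(\pi)=\hat{\mathbb E}[E_t(x,\pi(x))]$. For a failure probability $\delta\in(0,1)$ and levels $j\ge1$, set
$$L=\lceil\ln(14n^3N/\delta)\rceil,\qquad \gamma_j=2^jL,\qquad \Delta_j=18\cdot2^{-j},\qquad u_j=\frac{\rho}{\rho+4\Delta_j}.$$

Each level has a log $H_j$ of triples $(\pi_i,x_i,y_i)$. All contracts share the logs, which are emptied at the start of each epoch. Let
$$P_j(x,m)=\#\{i\in H_j:\pi_i(x)=m\}$$
count the logged routers that *would* send $x$ to model $m$. Define
$$\hat S_j(\pi)=\sum_{i\in H_j}\frac{y_i\,\mathbf 1\{\pi_i(x_i)=\pi(x_i)\}}{\gamma_j+P_j(x_i,\pi(x_i))},\qquad 
\hat U_j(\pi)=\hat{\mathbb E}\left[\frac{\gamma_j}{\gamma_j+P_j(x,\pi(x))}\right].$$
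The first quantity estimates satisfaction. The second measures how much of $\pi$ the log leaves uncovered.

### 2.3 Online Decision Making

**Algorithm 1 (POLAR, round $t$).** Set $\mathcal K_1=\Delta(\Pi)$. For $j=1,2,\dots$:

1. **Test coverage.** Let $q$ maximize $\hat U_j$ over $\mathcal K_j$, with ties broken by a fixed rule. If $\hat U_j(q)>2^{-j}$, play $p_t=u_jq+(1-u_j)\pi_0$ and end the round. If feedback arrives, append $(\pi_t,x_t,y_t)$ to $H_j$ only. We say that the round *stops at level $j$*.
2. **Eliminate.** Otherwise, let $\mathcal K_j'=\{q\in\mathcal K_j:\hat S_j(q)\ge\alpha_t-\Delta_j\}$. If this set is empty, play $\pi_0$ and end the round without logging. If not, set
$$v_j=\min_{q\in\mathcal K_j'}\hat C_t(q),\qquad \mathcal K_{j+1}=\{q\in\mathcal K_j':\hat C_t(q)\le v_j+2\Delta_j/\rho\}.$$

If $\gamma_j\ge n$, then $\hat U_j>1/2$ everywhere and the round stops. Hence Step 2 runs only when $\gamma_j<n$, and at most $\max\{1,\log_2n\}$ levels are used.

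**Key Insight.** Candidate sets are rebuilt for each contract, while coverage accumulates across contracts. A request has only $M$ possible models, so coverage can be found lacking only a limited number of times, regardless of which contracts arrive. The coverage test at level $j$ reads the routers in $H_j$ but not their requests or outcomes. This keeps the pooled weights independent of the data they multiply.

## 3 Performance Analysis

All proofs are in Appendix A. We have not optimized constants.

### 3.1 Constraint Satisfaction

**Assumption 1.** The pairs $(x_t,s_t)$ are i.i.d. from an unknown distribution. Feedback is decided by independent coins of bias $\varphi$. The contract sequence is arbitrary but fixed in advance, and is revealed one round at a time.

**Assumption 2.** The learner knows $\pi_0\in\Pi$ and $\rho\in(0,1]$ such that $S(\pi_0)\ge\alpha_t+\rho$ for all $t$.

The fallback could be the largest model or a human expert. Nothing is assumed about how satisfaction depends on the request.

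**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, POLAR satisfies $S(p_t)\ge\alpha_t$ for all $t\ge1$.*

There is no warm-up period, and a surplus on one contract never offsets a deficit on another.

### 3.2 Cost Optimality

Let
$$A_T=5\cdot10^5\cdot\frac{M\,\lceil\ln(14T^3N/\delta)\rceil\,(1+\ln T)}{\varphi\rho^2}.$$

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the conclusion of Theorem 1 holds and, for all $T$ and all $I\subseteq[T]$,*
$$\sum_{t=1}^Tg_t\le8\sqrt{A_TT},\qquad \sum_{t\in I}g_t\le1+2\sqrt{A_T\,|I|\,\lceil\log_2T\rceil}.$$

Taking $I$ to be one customer's rounds shows that sharing does not overburden any customer. Its gap is, up to logarithms, what a dedicated learner would guarantee.

The benchmark of MESS+ is the optimum $\mathrm{OPT}^{\rm all}_t$ over all randomized routers. To compare with it, let $\bar s(x,m)=\mathbb E[s(m)\mid x]$. For a finite class $\mathcal F$ of predictors, put
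$$\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\mathbb E\max_m|f(x,m)-\bar s(x,m)|.$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and all contracts share one cost function $E$. Let $\Pi$ consist of $\pi_0$ and the routers $x\mapsto\arg\min_m[E(x,m)-\lambda f(x,m)]$, for $f\in\mathcal F$ and $\lambda\in[0,1/\rho]$ a multiple of $1/T$. On the event of Theorem 2,*
$$\frac1T\sum_{t=1}^T\big(C_t(p_t)-\mathrm{OPT}_t^{\rm all}\big)\le8\sqrt{A_T/T}+\frac{2\varepsilon_{\mathcal F}}\rho+\frac1T .$$

The error $\varepsilon_{\mathcal F}$ is at most $M$ times the smallest average cross-entropy in $\mathcal F$. It vanishes for a correct predictor even when satisfaction is noisy.

Virtual queues turn Theorem 1 into a guarantee on realized satisfaction. Assign the rounds to customers in advance and suppose that feedback is always available. Each customer has a queue, initially zero, which is updated on its rounds by $Q\leftarrow\max\{0,Q+\alpha_t-y_t\}$. Before each request, toss a fair coin. On heads, follow POLAR. On tails, withhold the feedback from POLAR, and replace its choice by $\pi_0$ if the customer's queue exceeds a threshold $V\ge1$.

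**Corollary 2.** *Under Assumptions 1 and 2, with probability at least $1-2\delta$, every window $W\subseteq[T]$ of consecutive requests of any one customer satisfies*
$$\sum_{t\in W}(\alpha_t-y_t)\le V+1+\frac{\ln(T/\delta)}{4\rho}.$$
*The expected total cost gap is at most $8\sqrt{A_TT}+T/(\rho V)+2\delta T$, with $\varphi=1/2$ in $A_T$.*

A *classification oracle* takes examples $(x_i,c_i)\in\mathcal X\times\mathbb Q^M$ and returns a router in $\Pi$ that minimizes $\sum_ic_i(\pi(x_i))$.

**Proposition 1.** *For rational costs, targets and $\rho$, the mixture $p_t$ can be computed with time and oracle calls polynomial in $t$, $M$, $\ln(N/\delta)$ and the bit length of these numbers.*

### 3.3 A Matching Lower Bound

The next result covers every online algorithm that calls one model per request. The algorithm may know the distribution of $x$, and $p_t$ may be any randomized router, inside or outside $\Delta(\Pi)$.

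**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $M,T\ge2$, $N\ge T^2$ and $\rho\le1/8$, and suppose that $R:=\rho^2\varphi T/(M\ln N)\ge256$. There is a class of at most $N$ routers such that every algorithm, on some instance satisfying Assumptions 1 and 2, has*
$$\mathbb E\sum_{t=1}^T\left[g_t+\frac{\alpha_t-S(p_t)}{8\rho}\right]\ge\frac c\rho\sqrt{\frac{MT\ln N\ln R}{\varphi}} .$$

If an algorithm meets all targets with probability at least $1-1/T$, the second term on the left contributes at most $1/(8\rho)$. Now apply Theorem 2 with $\delta=1/T$. In the range of Theorem 3, if $R\ge T^b$ for a fixed $b>0$ and $T$ is large, the minimax expected gap of such algorithms is
$$\Theta_b\left(\frac1\rho\sqrt{\frac{MT\ln N\ln T}{\varphi}}\right).$$

The proof lower-bounds the regret for the penalized objective $C_t-S/(8\rho)$. For an unchanging contract and $\varphi=1$, Exp4 [17] has regret $\mathcal O(\rho^{-1}\sqrt{MT\ln N})$ for that objective. The extra logarithm is therefore caused by the changing contracts.

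## 4 Conclusion

On shared i.i.d. traffic with a known safe fallback, one learner can serve any number of non-adaptive contracts at a best-in-class $\sqrt T$ rate. It needs neither a correct predictor nor queries to the whole zoo. The rate is optimal up to a constant in the range described in Section 3.3.

Several limitations remain. All customers draw from one request distribution, and whether a user gives feedback is independent of the outcome. The oracle can be computationally hard for rich classes, our constants are large, and we report no experiments. Finally, Lemma 1 requires that contracts do not react to logged data. Corollary 2 permits closed-loop control on unlogged rounds, but we do not know whether a $\sqrt T$ rate is possible for fully adaptive contracts.

## References

[1] H. Woisetschläger, R. Zhang, S. Wang, H.-A. Jacobsen. MESS+: Dynamically learned inference-time LLM routing in model zoos with service level guarantees. NeurIPS, 2025.

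[2] S. Lai, S. Yao, J. Cheng. SLA-UCB: Retargetable LLM routing under request-level outcome constraints. arXiv:2612.43348.

[3] A. Slivkins, X. Zhou, K. A. Sankararaman, D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484.

[4] K. Pandit, S. Ganguly, A. Ghosh. Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880.

[5] A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.

[6] S. Agrawal, N. R. Devanur, L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. COLT, 2016.

[7] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. NeurIPS, 2019.

[8] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

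[9] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[10] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

[11] A. Agarwal, S. Basu, T. Schnabel, T. Joachims. Effective evaluation using logged bandit feedback from multiple loggers. KDD, 2017.

[12] Y. Xu, A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

[13] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.

[14] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.

[15] Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.

[16] M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

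[17] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix A: Proofs

### A.1 Proofs of Theorems 1 and 2

Fix an epoch. Let $U_j$ be defined like $\hat U_j$, with the true expectation over $x$ in place of $\hat{\mathbb E}$.

We use one elementary bound twice. If $X_1,\dots,X_n\in[0,1]$ are adapted with conditional means $\mu_i$, then for every $a>0$,
$$\Pr\Big\{\sum_i\mu_i>2\sum_iX_i+2a\Big\}\le e^{-a}.\tag{A.1}$$
Indeed, $e^{-X}\le1-X/2$ on $[0,1]$, so $\exp\sum_i(\mu_i/2-X_i)$ has mean at most one. Markov's inequality gives the claim.

**Lemma 1.** *With probability at least $1-2n^2Ne^{-L}$, for every level $j$, every state of $H_j$ during the epoch and every $\pi\in\Pi$,*
$$|\hat S_j(\pi)-S(\pi)|\le2U_j(\pi)+\tfrac76\,2^{-j}.$$

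*Proof.* The stopping level, the router and the feedback coin of round $t$ are determined without reading $(x_t,s_t)$. We can therefore generate the epoch as follows without changing its law. Prepare independent i.i.d. sequences of pairs $(x,s)$, called tapes $0,1,2,\dots$. A round that will be appended to $H_j$ takes the next unused pair of tape $j$. An unlogged round uses tape $0$. Each round draws its router with its own random seed.

Fix $j$. Let $\mathcal G_j$ be generated by $x_1,\dots,x_n$, all coins and seeds, and tapes $1,\dots,j-1$. Up to and including the coverage test at level $j$, the algorithm reads only the contract, $x_1,\dots,x_n$, the logs $H_1,\dots,H_{j-1}$, and the routers in $H_j$. These logs and routers change only when the round stops at a level at most $j$. By induction over rounds, they are $\mathcal G_j$-measurable throughout the epoch.

Thus, given $\mathcal G_j$, the whole sequence of routers entering $H_j$ is fixed, and the corresponding pairs are i.i.d. with the original distribution.

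Condition on $\mathcal G_j$, and fix a prefix of this sequence and a router $\pi$. Write $\gamma=\gamma_j$, $U=U_j(\pi)$ and $P=P_j(x,\pi(x))$. The summands of $\hat S_j(\pi)$ are independent and lie in $[0,1/\gamma]$. Their means add up to
$$\mathbb E\Big[s(\pi(x))\frac{P}{\gamma+P}\Big]\in[S(\pi)-U,\ S(\pi)].$$
Their second moments add up to at most $\mathbb E[P/(\gamma+P)^2]\le U/\gamma$. By Bernstein's inequality, except with probability $2e^{-L}$, the sum deviates from its mean by at most
$$\sqrt{\frac{2UL}\gamma}+\frac{2L}{3\gamma}\le U+\frac{7L}{6\gamma}.$$
Since $L/\gamma=2^{-j}$, a union bound over at most $n$ levels, $n$ nonempty prefixes and $N$ routers finishes the proof. The empty prefix has $U=1$ and is trivial. ∎

The logged routers were chosen using $x_1,\dots,x_n$, so comparing $U_j$ with $\hat U_j$ requires a bound that is uniform over logs.

**Lemma 2.** *With probability at least $1-2Ne^{-L}$, for every $j$ with $\gamma_j\le n$, every possible log of at most $n$ entries and every $\pi\in\Pi$,*
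$$U_j(\pi)\le4\hat U_j(\pi)+4\cdot2^{-j}.$$

*Proof.* For $r\ge0$ and $(\pi,\pi_1,\dots,\pi_r)\in\Pi^{r+1}$, let
$$h(x)=\frac1{1+\#\{i\le r:\pi_i(x)=\pi(x)\}}.$$
Apply (A.1) with $a=(r+1)L$. Except with probability $\sum_{r\ge0}(Ne^{-L})^{r+1}\le2Ne^{-L}$, all these functions satisfy
$$\mathbb Eh\le2\hat{\mathbb E}h+2(r+1)L/n.\tag{A.2}$$

On this event, fix a log and keep each of its routers independently with probability $1/\gamma$, where $\gamma=\gamma_j$. For fixed $x$, the count in $h(x)$ is a variable $Z\sim\mathrm{Bin}(P,1/\gamma)$ with $P=P_j(x,\pi(x))$. Jensen's inequality and a direct binomial calculation give
$$\frac\gamma{\gamma+P}\le\mathbb E\frac1{1+Z}=\frac{\gamma\,\big(1-(1-1/\gamma)^{P+1}\big)}{P+1}\le\min\Big\{1,\frac\gamma{P+1}\Big\}\le\frac{2\gamma}{\gamma+P}.$$
The expected number of kept routers is at most $n/\gamma$. Averaging (A.2) over the thinning yields $U_j(\pi)\le4\hat U_j(\pi)+2L/\gamma+2L/n$. The claim follows from $\gamma\le n$. ∎

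**Lemma 3.** *Let $n_j$ be the number of rounds of the epoch that stop at level $j$. With probability at least $1-ne^{-L}$, for all $j$,*
$$n_j\le\frac{3\cdot4^jML(1+\ln n)}{\varphi u_j}.$$

*Proof.* If round $t$ is appended to $H_j$, let $X_t=\hat U_j(\pi_t)$, evaluated before the update. Otherwise let $X_t=0$. In a round that stops at level $j$, the conditional mean of $X_t$ is $\varphi\hat U_j(p_t)\ge\varphi u_j2^{-j}$.

Each appended router raises $P_j(x,\pi_t(x))$ by one for every $x$. With $P_j$ denoting the final counts,
$$\sum_tX_t=\hat{\mathbb E}\sum_{m=1}^M\ \sum_{i=0}^{P_j(x,m)-1}\frac{\gamma_j}{\gamma_j+i}\le M\gamma_j(1+\ln n).$$
By (A.1), except with probability $e^{-L}$,
$$n_j\varphi u_j2^{-j}\le2M\gamma_j(1+\ln n)+2L\le3M\gamma_j(1+\ln n).$$
Substitute $\gamma_j=2^jL$ and take a union bound over levels. ∎

**The good event.** The contracts are fixed in advance, so Hoeffding's inequality gives
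$$|\hat C_t(\pi)-C_t(\pi)|\le\eta:=\sqrt{L/(2n)}$$
for all rounds of the epoch and all $\pi$, except with probability $2nNe^{-L}$. Together with Lemmas 1–3, the failure probability of the epoch is at most $7n^2Ne^{-L}\le\delta/(2n)$. These probabilities sum to at most $\delta$ over all epochs. We work outside the failure event from now on.

Whenever Step 2 runs at level $j$, we have $\gamma_j<n$ and $\hat U_j\le2^{-j}$ on $\mathcal K_j$. Lemmas 1 and 2 extend to mixtures by averaging, so
$$|\hat S_j(q)-S(q)|\le\big(16+\tfrac76\big)2^{-j}\le\Delta_j\qquad\text{for all }q\in\mathcal K_j.\tag{A.3}$$

**Lemma 4.** *Fix a round $t$. Let $q^*$ minimize $\hat C_t$ over $\{q\in\Delta(\Pi):S(q)\ge\alpha_t\}$, with value $v^*$. At every level $j$ that is reached, $q^*\in\mathcal K_j$, and every $q\in\mathcal K_j$ satisfies*
$$S(q)\ge\alpha_t-4\Delta_j,\qquad\hat C_t(q)\le v^*+4\Delta_j/\rho.$$
*Moreover, $\mathcal K_j'$ is never empty.*

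*Proof.* The case $j=1$ is trivial because $\Delta_1=9$. Suppose the claim holds at level $j$ and Step 2 runs. By (A.3), $q^*\in\mathcal K'_j$, so this set is nonempty and $v_j\le v^*$. Also by (A.3), every $q\in\mathcal K_j'$ has $S(q)\ge\alpha_t-2\Delta_j$.

Mix the minimizer defining $v_j$ with $\pi_0$, giving $\pi_0$ weight $2\Delta_j/(\rho+2\Delta_j)$. The result has satisfaction at least $\alpha_t$ and empirical cost at most $v_j+2\Delta_j/\rho$. Hence $v^*\le v_j+2\Delta_j/\rho$, and $q^*\in\mathcal K_{j+1}$. Both inequalities at level $j+1$ now follow from $v_j\le v^*$ and $2\Delta_j=4\Delta_{j+1}$. ∎

**Proof of Theorem 1.** Round 1 is compliant by Assumption 2. By Lemma 4, every later round stops at some level $j$. Since $(1-u_j)\rho=4u_j\Delta_j$,
$$S(p_t)\ge u_j(\alpha_t-4\Delta_j)+(1-u_j)(\alpha_t+\rho)=\alpha_t.\qquad∎$$

**Proof of Theorem 2.** If round $t$ stops at level $j$, Lemma 4 gives
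$$\hat C_t(p_t)\le v^*+4u_j\Delta_j/\rho+(1-u_j)\le v^*+8\Delta_j/\rho.$$
Since $v^*\le\mathrm{OPT}_t+\eta$, we obtain $g_t\le144\cdot2^{-j}/\rho+2\eta$.

Fix $\varepsilon\in(0,1]$ and an epoch with $n<T$. We show that at most $A_T/\varepsilon^2$ of its rounds have $g_t>\varepsilon$. If $2\eta>\varepsilon/2$, then $n<8L/\varepsilon^2$ and the claim is immediate. Otherwise, each such round stops at a level with $2^j<z:=288/(\rho\varepsilon)$. We have $1/u_j=1+72\cdot2^{-j}/\rho$, so
$$\sum_{j:\,2^j<z}\frac{4^j}{u_j}\le\frac43z^2+\frac{144z}\rho\le2z^2.$$
By Lemma 3, the number of these rounds is at most $6z^2ML(1+\ln n)/\varphi\le A_T/\varepsilon^2$.

Because $g_t\le1$, every set $I$ inside one epoch satisfies
$$\sum_{t\in I}g_t\le\int_0^1\min\{|I|,A_T/\varepsilon^2\}\,d\varepsilon\le2\sqrt{A_T|I|}.$$
Round 1 contributes at most one. Summing $2\sqrt{A_Tn}$ over the epochs gives a total of at most $1+7\sqrt{A_TT}\le8\sqrt{A_TT}$. For general $I$, apply the Cauchy–Schwarz inequality across the $\lceil\log_2T\rceil$ epochs. ∎

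### A.2 Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.** By linear programming duality, there is $\lambda\ge0$ with
$$\mathrm{OPT}_t=\min_{\pi\in\Pi}\big[C_t(\pi)-\lambda(S(\pi)-\alpha_t)\big].$$
Substituting $\pi_0$ gives $0\le1-\lambda\rho$, so $\lambda\le1/\rho$. Round $\lambda$ down to a grid point $\lambda'$. Let $f$ attain $\varepsilon_{\mathcal F}$, and let $\pi$ be the router of $(f,\lambda')$. For every $x$,
$$E(x,\pi(x))-\lambda\bar s(x,\pi(x))\le\min_m\big[E(x,m)-\lambda\bar s(x,m)\big]+2\lambda'\max_m|f(x,m)-\bar s(x,m)|+\frac1T.$$
Take expectations and apply weak duality to the problem over all routers. This gives $\mathrm{OPT}_t\le\mathrm{OPT}^{\rm all}_t+2\varepsilon_{\mathcal F}/\rho+1/T$, and Theorem 2 finishes the proof.

For the remark after the corollary, Jensen's inequality gives $\mathbb E\max_m|f-\bar s|\le\sum_m\mathbb E|f(x,m)-s(m)|$. As observed in [1], each absolute error is at most the corresponding log loss. ∎

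**Proof of Corollary 2.** Replacements occur only in rounds that POLAR does not log. Its mixtures $p_t$ therefore evolve exactly as in a run with $\varphi=1/2$. Let $\tau$ be the first round with $S(p_t)<\alpha_t$. Then $\Pr\{\tau<\infty\}\le\delta$, and the event $t<\tau$ is determined before round $t$ is served.

For $t<\tau$, the increment $D_t=\alpha_t-y_t$ lies in an interval of length one inside $[-1,1]$. Its conditional mean is at most $0$, and at most $-\rho/2$ when the customer's queue $Q$ exceeds $V$.

The conditional drift of $Q^2$ is therefore at most $1-\rho V\mathbf 1\{Q>V\}$. Summing over rounds and customers shows that the expected number of rounds $t\le T$ with $t<\tau$ and $Q>V$ is at most $T/(\rho V)$. Rounds from $\tau$ onward add at most $\delta T$ expected replacements. Each replacement costs at most one, and $\mathbb E\sum_tg_t\le8\sqrt{A_TT}+\delta T$. This proves the cost bound.

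Each excursion of a queue above $V$ starts at height at most $V+1$. During the excursion, the truncation at zero is inactive. Before $\tau$, Hoeffding's lemma gives $\mathbb E[e^{4\rho D_t}\mid\text{past}]\le e^{-2\rho^2+2\rho^2}=1$. By Ville's inequality, the excursion climbs a further $\ln(T/\delta)/(4\rho)$ before $\tau$ with probability at most $\delta/T$. There are at most $T$ excursions. Finally, the shortfall on a window is at most the queue length at its end. ∎

**Proof of Proposition 1.** Each optimization in Algorithm 1 involves a mixture only through $\mathcal O(1+\log n)$ linear functionals of the forms $\hat C_t$, $\hat S_i$ and $\hat U_j$. Their joint range is a rational polytope whose vertices have polynomial encoding length. One oracle call on at most $2n$ examples optimizes any linear function over it.

We use the following results from [18, Chapter 6]. For a rational polytope with a known bound on its vertex encoding length, linear optimization and separation are equivalent in oracle-polynomial time. Within the same time, a rational point of the polytope can be written as a convex combination of points returned by the optimization oracle.

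The candidate sets add only $\mathcal O(1+\log n)$ explicit inequalities. Earlier upper bounds on cost do not change the value of a feasible cost minimization, so the bit length of $v_j$ does not compound across levels. Hence each step can be solved, and its mixture recovered, in oracle-polynomial time. ∎

### A.3 Proof of Theorem 3

We hide independent signs in the satisfaction probabilities at about $\ln R$ nested scales. The contracts ask about one scale at a time, from fine to coarse. The data gathered at earlier scales is insufficient to resolve the next one.

**Parameters.** Put
$$K=M-1,\quad\lambda=\frac1{8\rho},\quad d=\Big\lfloor\log_2\frac N{2T}\Big\rfloor,\quad J=\Big\lfloor\frac{\log_4R}4\Big\rfloor,\quad G_j=4^{J-j}\quad(1\le j\le J).$$
The hypotheses imply $T/K\ge R\ge256$. Hence $\frac12\ln N\le d\le2\ln N$, $J\ge\frac18\log_4R$, and $J,G_1\le R^{1/4}$.

In this proof, let $n$ be the largest multiple of $G_1$ not exceeding $T/(KJ)$. Since $T/(KJ)\ge G_1$, we have $n\ge T/(2KJ)$. Define
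$$\varepsilon_j=\frac{G_j}8\sqrt{\frac d{\varphi n}},\qquad\nu_j=\frac n{4dG_j^2}.$$
Then $\varepsilon_1\le\frac\rho4\sqrt J\,R^{-1/4}\le\rho/4$ and $\varepsilon_{j+1}=\varepsilon_j/4$. Consequently
$$\sum_j\varepsilon_j\le\frac\rho3,\qquad\sum_{i>j}\varepsilon_i\le\frac{\varepsilon_j}3,\qquad\varphi\varepsilon_j^2\nu_j=\frac1{256}.\tag{A.4}$$

**Requests and satisfaction.** A special request $x_\circ$ has probability $3/4$. The remaining mass is uniform on the pairs $(a,k)\in[d]\times[G_1]$. At scale $j$, divide $[G_1]$ into $G_j$ consecutive blocks of equal length, and let $b_j(k)$ be the block containing $k$.

A *site* is a tuple $z=(j,m,a,b)$ with $m\in[K]$, $a\in[d]$ and $b$ a block at scale $j$. Give each site an independent uniform sign $\sigma_z$.

Model $M$ satisfies every request with probability $\frac12+\rho$, and $\pi_0$ always calls it. For $m\le K$, set
$$\bar s(x_\circ,m)=\tfrac12-\rho,\qquad\bar s((a,k),m)=\tfrac12-\rho+\sum_{i=1}^J\varepsilon_i\,\sigma_{(i,m,a,b_i(k))}.$$
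These values lie in $[1/3,1/2]$ by (A.4).

**Contracts.** Every target is $1/2$, so Assumption 2 holds. Stages $j=1,\dots,J$ occur in order. For each $m\in[K]$ and each block $b$ at scale $j$, stage $j$ contains a *run* of $n/G_j$ rounds with the following costs.

- Model $M$ costs $1/2$ everywhere, and model $1$ costs $1/4$ on $x_\circ$.
- The pairs $((a,k),m)$ with $k\in b$ are *active*. They cost $\frac14+\lambda\sum_{i<j}\varepsilon_i\sigma_{(i,m,a,b_i(k))}$.
- All other request–model pairs are *expensive* and cost $1$.

All costs lie in $[0,1]$ because $\lambda\sum_i\varepsilon_i\le1/24$. The stages use $KJn\le T$ rounds. Any remaining rounds use the same costs with no active pairs. For fixed signs the contract sequence is fixed, so Assumption 1 holds.

**Router class.** For each run $(j,m,b)$ and each $Y\subseteq[d]$, include two routers. Both send $Y\times b$ to model $m$ and all other pairs $(a,k)$ to model $M$. One sends $x_\circ$ to model $1$, and the other sends it to model $M$. There are at most $T$ runs, so $|\Pi|\le2^{d+1}T\le N$. The class contains $\pi_0$ and does not depend on the signs.

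**Reduction to pointwise errors.** Let $e_t(x,m)$ equal $E_t(x,m)-\lambda\bar s(x,m)$ minus the same quantity for model $M$. Since $2\lambda\rho=1/4$:

- $e_t=0$ for model $M$ and for the pair $(x_\circ,1)$.
- $e_t\ge1/2$ on expensive pairs.
- On an active pair in stage $j$, $e_t=-\lambda\sum_{i\ge j}\varepsilon_i\sigma_{(i,m,a,b_i(k))}$. By (A.4), this has sign $-\sigma_{(j,m,a,b)}$ and magnitude at least $\frac23\lambda\varepsilon_j$.

Take the two routers of the current run with $Y=\{a:\sigma_{(j,m,a,b)}=1\}$, or with $Y=\emptyset$ after the last stage. Both minimize $e_t$ at every request. The first has satisfaction at most $\frac34(\frac12-\rho)+\frac14(\frac12+\rho)<\frac12$. The second has satisfaction at least $\frac34(\frac12+\rho)+\frac14(\frac12-2\rho)>\frac12$. Some mixture of them has satisfaction exactly $1/2$, and its cost is at least $\mathrm{OPT}_t$. Therefore
$$g_t+\lambda(\alpha_t-S(p_t))\ge\mathbb E_x\sum_mp_t(m\mid x)\Big[e_t(x,m)-\min_{m'}e_t(x,m')\Big].\tag{A.5}$$

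Let $\mathcal R$ be the expected sum over $t$ of the right side, with the signs random. For a site $z=(j,m,a,b)$, the expected number of requests in $\{a\}\times b$ during its run is $\nu_j$. Let $\theta_z\in[0,1]$ be the average of $p_t(m\mid x)$ over that run and over $x\in\{a\}\times b$. Put $W_z=1-\theta_z$ if $\sigma_z=1$, and $W_z=\theta_z$ otherwise. Let $B$ be the total number of calls to expensive pairs. The values of $e_t$ give
$$\mathcal R\ge\tfrac12\,\mathbb EB+\sum_{z=(j,m,a,b)}\tfrac23\lambda\varepsilon_j\nu_j\,\mathbb EW_z.\tag{A.6}$$
There is no double counting: an expensive call at an active site with positive sign loses at least $\frac12+\frac23\lambda\varepsilon_j$.

**Information about one sign.** Fix $z=(j,m,a,b)$ and all other signs. Let $\mathbb P_\pm$ be the laws of the interaction through stage $j$, including the algorithm's randomness, when $\sigma_z=\pm1$. The contracts up to that time do not depend on $\sigma_z$. The two laws differ only through feedback from calls to model $m$ on $\{a\}\times b$.

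Let $B_z$ count all such calls made while the pair is expensive. In stage $i$, each pair is active for $n/G_i$ rounds. The expected number of active calls through stage $j$ is therefore at most
$$\frac1{4dG_j}\sum_{i\le j}\frac n{G_i}\le\frac43\nu_j.$$
Two Bernoulli laws with means in $[1/3,1/2]$ that differ by $2\varepsilon_j$ have relative entropy at most $(2\varepsilon_j)^2/(2/9)=18\varepsilon_j^2$. Write $\mathbb E_+$ for expectation given the other signs and $\sigma_z=1$. The chain rule and (A.4) give
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le18\varphi\varepsilon_j^2\Big(\frac43\nu_j+\mathbb E_+B_z\Big)=\frac3{32}+18\varphi\varepsilon_j^2\,\mathbb E_+B_z .$$

By Pinsker's inequality, the total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac14+\mathrm{KL}/2$. Since $\theta_z\in[0,1]$ is determined by the end of stage $j$, the mean of $W_z$ over the two values of $\sigma_z$ is at least $(1-\mathrm{TV})/2$. Average over the other signs and use $\mathbb E[B_z\mid\sigma_z=1]\le2\,\mathbb EB_z$. This yields
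$$\mathbb EW_z\ge\frac13-9\varphi\varepsilon_j^2\,\mathbb EB_z.\tag{A.7}$$

**Summing over scales.** Each expensive call belongs to at most one site at each scale. When (A.7) is substituted into (A.6), the negative terms total at most
$$\frac6{256}\,\lambda\sum_j\varepsilon_j\;\mathbb EB\le\tfrac12\,\mathbb EB,$$
so the first term of (A.6) absorbs them. There are $KdG_j$ sites at scale $j$, and hence
$$\mathcal R\ge\frac{2\lambda}9\sum_{j=1}^JKdG_j\varepsilon_j\nu_j=\frac{\lambda JK}{144}\sqrt{\frac{dn}\varphi}\ge\frac\lambda{144}\sqrt{\frac{JKdT}{2\varphi}}.$$
Finally, $K\ge M/2$, $d\ge\frac12\ln N$ and $J\ge\frac18\log_4R$. Some fixed choice of signs attains at least the average $\mathcal R$, and (A.5) proves the theorem. ∎
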